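\documentclass[10pt,twocolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\pn}[1]{\|#1\|_c^2}
\newcommand{\dn}[1]{\|#1\|_\alpha^2}

\begin{document}

\title{A Short Convergence Proof for\\ Single-Layer Distributed Power Allocation\\ in Distributed Antenna Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang \emph{et al.} (2013) showed that a single-layer proximal algorithm for power allocation in coordinated multipoint (CoMP) transmission converges to an optimum, under a step-size bound that does not involve the channel coefficients. Their proof combines a drift estimate of Lin and Shroff with a subgradient inequality tailored to the form of the rate function. We give a short, self-contained proof. One number, the value of the Lagrangian after the second maximization in an iteration, is bounded from below through the primal step and from above through the dual step. Comparing the two bounds shows that the Lyapunov function decreases. No subgradients, matrices or continuity properties of proximal maps are used. The proof covers all step-sizes of the original theorem, and every closed concave objective for which a stationary point exists. Such a point always exists in the CoMP model with positive power budgets.
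\end{abstract}

\section{Introduction}\label{sec:intro}
In a distributed antenna system (DAS), several antennas can serve one user jointly by coordinated multipoint (CoMP) transmission. When interference is replaced by a fixed upper bound, the rate of a user depends only on a weighted sum of the powers spent on that user. It is therefore concave but not strictly concave, and the powers computed by plain dual decomposition may oscillate. The proximal point method \cite{Bertsekas1989} removes the oscillation, at the price of an inner loop whose termination is hard to coordinate across a network.

Lin and Shroff \cite{Lin2006} showed, for multipath routing, that the inner loop can be cut down to one dual update. Zhang, Sun, Chen, Zhou, Wang and Shroff \cite{Zhang2013} carried this single-layer algorithm over to CoMP. Their main result, \cite[Theorem~1]{Zhang2013}, gives convergence for larger step-sizes that are independent of the channel gains. Its proof takes a Lyapunov drift estimate and the final limiting argument from \cite{Lin2006}. The drift estimate leaves a term of unknown sign, which pairs the subgradients at two points with the displacement to a third. This term is controlled in \cite[Lemma~2]{Zhang2013} by a reduction to one scalar problem per user.

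Closely related iterations have been studied in imaging. Suppose that the auxiliary step-size $\beta$ equals $1$. After a rescaling of coordinates, the algorithm is then the primal-dual fixed-point method of Chen, Huang and Zhang \cite{Chen2016} without its smooth term. It is also the nested method of Chen and Loris \cite{Loris2019} with one inner step. These two papers contain the simplest earlier analyses that we know. Both add up proximal inequalities for the iterates and for a solution, regroup the resulting inner products, and conclude from the continuity of the iteration map. A similar predictor-corrector scheme, with the primal and dual roles exchanged, is due to Chen and Teboulle \cite{Teboulle1994}.

This paper reproves \cite[Theorem~1]{Zhang2013}. It offers the following.
\begin{itemize}
\item[1)] The drift inequality is obtained from a lower and an upper bound on a single value of the Lagrangian. The lower bound is immediate, and the upper bound is the usual estimate for one projected gradient step. Both come from one elementary lemma, which we prove.
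\item[2)] The argument covers all $\beta\in(0,1]$ and any closed concave objective that admits a stationary point. The channel gains and the constraint that powers be nonnegative need no separate treatment.
\item[3)] Since the two bounds are independent of each other, the same proof allows any fixed number of dual updates per iteration, under the same hypotheses and step-size condition.
\end{itemize}

The ingredients are known. The Lyapunov function is that of \cite{Lin2006}. Lemma~\ref{lem1} is the three-point inequality of proximal analysis \cite{Teboulle1993}. The gradient-step estimate is standard (compare \cite[Lemma~2.3]{Beck2009}), and the dual update is already viewed as a gradient step in \cite{Lin2006} and \cite[Lemma~3]{Loris2019}. The passage to the limit is the usual one for Fej\'er monotone sequences \cite[Ch.~5]{Bauschke2011}. For $\beta=1$, our step-size range and class of objectives are already in \cite{Chen2016,Loris2019}, and our drift inequality is essentially theirs. What we contribute is the shorter route, which Remark~2 compares with the earlier ones.

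Throughout, $|S|$ is the cardinality of a set $S$, $[a]^+=\max\{a,0\}$, and inequalities between vectors hold componentwise. A function with values in $[-\infty,\infty)$ is \emph{closed concave} if it is concave, upper semicontinuous and finite somewhere.

Section~\ref{sec:model} recalls the problem. Section~\ref{sec:alg} states the algorithm, the theorem and the two lemmas, and Section~\ref{sec:concl} concludes. Appendices A--C contain the whole proof of the theorem, and Appendix~D treats repeated dual updates.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
The model is that of \cite{Zhang2013}, with $K$ antennas and $N$ users. User $n$ is served by the antennas in $R(n)$. Antenna $k$ serves the users in $U(k)=\{n:k\in R(n)\}$ and has a power budget $P_k>0$. A pair $(k,n)$ with $n\in U(k)$ is called a link, and $\sum_{k,n}$ denotes summation over links. Link $(k,n)$ has power $p_{kn}$ and normalized gain $\gamma_{kn}\ge0$. The utility of the power vector $p=(p_{kn})$ is
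\begin{equation}\label{eq:f}
f(p)=\begin{cases}
\displaystyle\sum_{n=1}^N f_n\Big(\sum_{k\in R(n)}\gamma_{kn}p_{kn}\Big), & p\ge0,\\
-\infty, & \text{otherwise},
\end{cases}
\end{equation}
where each $f_n$ is concave. The CoMP weighted sum rate corresponds to $f_n(s)=w_n\log_2(1+s)$ with $w_n>0$.

As usual for proximal methods, $f$ is understood to be closed, since otherwise the maxima in the algorithm need not be attained. Closedness is automatic when each $f_n$ is finite and concave on an open interval containing $[0,\infty)$, as the rate function is.

\subsection{Problem Formulation}
Let $g_k(p)=\sum_{n\in U(k)}p_{kn}-P_k$ be the excess power of antenna $k$, and let $g=(g_1,\dots,g_K)^T$. The power allocation problem is
\begin{equation}\label{eq:prob}
\max_p\ f(p)\qquad\text{s.t.}\quad g(p)\le0.
\end{equation}
The convergence proof does not use the form \eqref{eq:f}, so from now on $f$ may be any closed concave function.

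\section{Distributed Power Allocation Algorithm}\label{sec:alg}
\subsection{The Single-layer Algorithm}
Fix proximal weights $c_n>0$, dual step-sizes $\alpha_k>0$ and an auxiliary step-size $\beta\in(0,1]$. We measure power vectors and dual vectors in the Euclidean norms given by
\begin{equation*}
\pn{x}=\sum_{k,n}\frac{c_n}{2}\,x_{kn}^2,\qquad
\dn{\nu}=\sum_{k}\frac{\nu_k^2}{2\alpha_k}.
\end{equation*}
With an auxiliary vector $y$, the Lagrangian of \cite{Zhang2013} reads
\begin{equation}\label{eq:L}
L(x,\lambda,y)=f(x)-\lambda^Tg(x)-\pn{x-y}.
\end{equation}
It is closed and strongly concave in $x$. Hence it has a unique maximizer, at which $f$ is finite.

\smallskip
\noindent\textbf{Algorithm A} \cite{Zhang2013}\textbf{.} Start from any $(y(0),\lambda(0))$ and repeat the following for $t=0,1,\dots$

\noindent\emph{Step 1 (dual update):}
\begin{align}
p(t)&=\arg\max_x L(x,\lambda(t),y(t)),\label{eq:p}\\
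\lambda_k(t+1)&=[\lambda_k(t)+\alpha_kg_k(p(t))]^+\quad\text{for all }k.\label{eq:dual}
\end{align}
\emph{Step 2 (auxiliary update):}
\begin{align}
z(t)&=\arg\max_x L(x,\lambda(t+1),y(t)),\label{eq:z}\\
y(t+1)&=(1-\beta)\,y(t)+\beta z(t).\label{eq:y}
\end{align}
For the objective \eqref{eq:f}, both maximizations split into one problem per user; see \cite{Zhang2013} for the distributed implementation.

\subsection{Convergence Analysis}
We use the notion of stationarity from \cite{Zhang2013}.

\begin{Def}\label{def1}
The pair $(y^*,\lambda^*)$ is \emph{stationary} if
\begin{gather}
y^*=\arg\max_x L(x,\lambda^*,y^*),\label{eq:s1}\\
\lambda_k^*\ge0,\quad g_k(y^*)\le0,\quad \lambda_k^*g_k(y^*)=0\quad\text{for all }k.\label{eq:s2}
\end{gather}
\end{Def}

Convergence to a stationary point presupposes that one exists, and the proof in \cite{Zhang2013} begins by fixing one. For the objective \eqref{eq:f}, existence is automatic as soon as $f$ is finite at some $x$ with $g(x)<0$. For the weighted sum rate, $x=0$ will do. Indeed, the set $\{p\ge0:g(p)\le0\}$ is compact, so \eqref{eq:prob} has a solution $y^*$. Given such an $x$, the Lagrange multiplier theorem \cite[Theorem~28.1 and Corollary~28.2.1]{Rockafellar1970} provides a $\lambda^*$ such that \eqref{eq:s2} holds and $y^*$ maximizes $f-\lambda^{*T}g$. This implies \eqref{eq:s1}.

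\begin{Theorem}\label{thm1}
Let $f$ be closed concave, let $0<\beta\le1$, and suppose that a stationary point exists. Assume that
\begin{equation}\label{eq:orig}
\alpha_k\le\frac{2\min_{n\in U(k)}c_n}{3|U(k)|}\quad\text{for all }k,
\end{equation}
or, more generally, that
\begin{equation}\label{eq:rho}
\rho\triangleq\max_k\ \alpha_k\sum_{n\in U(k)}\frac1{c_n}<1.
\end{equation}
Then the iterates $(y(t),\lambda(t))$ of Algorithm~A converge to a stationary point $(\bar y,\bar\lambda)$. Moreover, $p(t)\to\bar y$, and $\bar y$ is an optimum solution of \eqref{eq:prob}.
\end{Theorem}

Condition \eqref{eq:orig} is that of \cite[Theorem~1]{Zhang2013}, and it gives $\rho\le2/3$. Our one tool says that a concave function with a quadratic penalty falls off quadratically from its maximizer.

\begin{lemma}\label{lem1}
Let $G(x)=h(x)-\|x-a\|^2$, where $h$ is concave with values in $[-\infty,\infty)$ and the norm comes from an inner product. If $G$ attains a finite maximum at $u$, then
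\begin{equation*}
G(x)+\|x-u\|^2\le G(u)\quad\text{for all }x.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~A.
\end{IEEEproof}

For a stationary point, apply Lemma~\ref{lem1} to \eqref{eq:s1}. The quadratic terms cancel and $\lambda^{*T}g(y^*)=0$, so
\begin{equation}\label{eq:opt}
f(x)-\lambda^{*T}g(x)\le f(y^*)\quad\text{for all }x.
\end{equation}
In particular $f(x)\le f(y^*)$ whenever $g(x)\le0$. Thus $y^*$ solves \eqref{eq:prob}.

The next lemma traps the maximum value in \eqref{eq:z} between the increase of the primal distance and the decrease of the dual distance.

\begin{lemma}\label{lem2}
Let $(y^*,\lambda^*)$ be stationary. Write $y,\lambda,p,z$ for the iterates at time $t$, put $\mu=\lambda(t+1)$, and let
\begin{equation*}
r(t)=\pn{p-y}+(1-\rho)\dn{\mu-\lambda}.
\end{equation*}
Then the number $\Delta=L(z,\mu,y)-f(y^*)$ satisfies
\begin{align}
\Delta&\ge\pn{z-y^*}-\pn{y-y^*},\label{eq:lower}\\
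\Delta&\le\dn{\lambda-\lambda^*}-\dn{\mu-\lambda^*}-r(t).\label{eq:upper}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~B.
\end{IEEEproof}

Eliminating $\Delta$ leads to Theorem~\ref{thm1}, as Appendix~C shows. We add three comments.

\emph{Remark 1:} The gains $\gamma_{kn}$ occur only inside $f$, and the two lemmas use nothing about $f$ except concavity. This explains why the step-size bound is independent of the channel. The constraint $p\ge0$ is also inside $f$, so links with zero power require no extra multipliers or case distinctions.

\emph{Remark 2:} Lemma~\ref{lem2} replaces three parts of the proof in \cite{Zhang2013}: the drift estimate quoted from \cite{Lin2006}, the subgradient inequality \cite[Lemma~2]{Zhang2013}, and the check that a step-size matrix is positive semidefinite. In \cite{Chen2016,Loris2019}, the primal and dual estimates each contain inner products that couple the iterates to the solution, and these cancel only after summation and regrouping. Here they remain inside $\Delta$ and are never expanded. We also dispense with the fixed-point description of solutions, the auxiliary matrix norm, the proof that $z(t)-p(t)\to0$, and the continuity of the proximal maps.

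\emph{Remark 3:} The lower bound \eqref{eq:lower} holds for any $\mu\ge0$ and the corresponding maximizer $z$, however $\mu$ was computed. This gives the following by-product, proved in Appendix~D. Repeated dual updates were considered in \cite{Lin2006}. In \cite{Loris2019}, convergence under \eqref{eq:rho} is proved for a variant that averages the inner primal iterates. No such averaging is needed here.

\begin{Cor}\label{cor1}
Fix an integer $J\ge1$. Suppose that each iteration runs Step~1 $J$ times before Step~2, keeping $y(t)$ fixed and always using the latest dual vector. Under the hypotheses of Theorem~\ref{thm1}, $(y(t),\lambda(t))$ still converges to a stationary point.
\end{Cor}

\section{Conclusions}\label{sec:concl}
The convergence theorem of \cite{Zhang2013} follows from two bounds on one value of the Lagrangian. The proof needs only a closed concave objective and the existence of a stationary point. The step-size condition comes from completing one scalar square on each link, and that square contains no channel coefficient.

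\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proof of Lemma \ref{lem1}}
The function $H(x)=G(x)+\|x-u\|^2$ differs from $h$ by an affine function, so it is concave. For $0<\theta<1$, concavity of $H$ and maximality of $G(u)$ give
\begin{align*}
(1-\theta)G(u)+\theta H(x)&\le H(u+\theta(x-u))\\
&\le G(u)+\theta^2\|x-u\|^2.
\end{align*}
Hence $H(x)\le G(u)+\theta\|x-u\|^2$. Let $\theta\to0$.

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section{Proof of Lemma \ref{lem2}}
We apply Lemma~\ref{lem1} once to each of $z$, $p$ and $\mu$.

\emph{Lower bound.} Since $z$ maximizes $L(\cdot,\mu,y)$ and $\mu^Tg(y^*)\le0$,
\begin{align*}
L(z,\mu,y)&\ge L(y^*,\mu,y)+\pn{z-y^*}\\
&\ge f(y^*)-\pn{y-y^*}+\pn{z-y^*}.
\end{align*}
This is \eqref{eq:lower}.

\emph{Upper bound.} Since $p$ maximizes $L(\cdot,\lambda,y)$, we have $L(z,\lambda,y)-L(p,\lambda,y)\le-\pn{p-z}$. Replacing $\lambda$ by $\mu$ adds $(\mu-\lambda)^T(g(p)-g(z))$ to the left side. Therefore
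\begin{align}
&L(z,\mu,y)-L(p,\mu,y)\nonumber\\
&\quad\le\sum_{k,n}\Big[(\mu_k-\lambda_k)(p_{kn}-z_{kn})-\frac{c_n}2(p_{kn}-z_{kn})^2\Big]\nonumber\\
&\quad\le\sum_{k,n}\frac{(\mu_k-\lambda_k)^2}{2c_n}\ \le\ \rho\,\dn{\mu-\lambda},\label{eq:b1}
\end{align}
by $ab-cb^2/2\le a^2/(2c)$ and the definition of $\rho$.

By \eqref{eq:dual}, $\mu_k$ maximizes $\nu_kg_k(p)-(\nu_k-\lambda_k)^2/(2\alpha_k)$ over $\nu_k\ge0$. Thus $\mu$ maximizes $-L(p,\nu,y)-\dn{\nu-\lambda}$ over $\nu\ge0$. Extend this function by $-\infty$ to all other $\nu$. Then Lemma~\ref{lem1} gives, for every $\nu\ge0$,
\begin{align}
L(p,\mu,y)\le{}&L(p,\nu,y)-\dn{\mu-\lambda}\nonumber\\
&+\dn{\lambda-\nu}-\dn{\mu-\nu}.\label{eq:b2}
\end{align}
Finally, \eqref{eq:opt} at $x=p$ says that
\begin{equation}\label{eq:b3}
L(p,\lambda^*,y)\le f(y^*)-\pn{p-y}.
\end{equation}
The sum of \eqref{eq:b1}, \eqref{eq:b2} with $\nu=\lambda^*$, and \eqref{eq:b3} is \eqref{eq:upper}.

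\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section{Proof of Theorem \ref{thm1}}
For any stationary point $(y^*,\lambda^*)$, put
\begin{equation*}
v(t)=\dn{\lambda(t)-\lambda^*}+\beta^{-1}\pn{y(t)-y^*}.
\end{equation*}
By \eqref{eq:y} and the convexity of $\pn{\cdot}$, the second term grows in iteration $t$ by at most $\pn{z(t)-y^*}-\pn{y(t)-y^*}$, which is at most $\Delta$ by \eqref{eq:lower}. The first term grows by at most $-\Delta-r(t)$, by \eqref{eq:upper}. Hence
\begin{equation}\label{eq:drift}
v(t+1)\le v(t)-r(t).
\end{equation}
Since $\rho<1$, both terms of $r(t)$ are nonnegative. So $(y(t),\lambda(t))$ is bounded, $\sum_tr(t)\le v(0)$, and
\begin{equation}\label{eq:res}
p(t)-y(t)\to0,\qquad\lambda(t+1)-\lambda(t)\to0.
\end{equation}

Choose a subsequence along which $(y(t),\lambda(t))\to(\bar y,\bar\lambda)$. By \eqref{eq:res}, $(p(t),\lambda(t+1))$ has the same limit along it. We pass to the limit in Step~1. By \eqref{eq:p} and upper semicontinuity, for every $x$,
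\begin{equation*}
L(x,\bar\lambda,\bar y)\le\limsup L(p(t),\lambda(t),y(t))\le L(\bar y,\bar\lambda,\bar y),
\end{equation*}
which is \eqref{eq:s1} for $(\bar y,\bar\lambda)$. From \eqref{eq:dual} we get $\bar\lambda_k=[\bar\lambda_k+\alpha_kg_k(\bar y)]^+$, that is, $\max\{\alpha_kg_k(\bar y),-\bar\lambda_k\}=0$, which is \eqref{eq:s2}. So $(\bar y,\bar\lambda)$ is stationary.

We may therefore take $(y^*,\lambda^*)=(\bar y,\bar\lambda)$ in the definition of $v$. Then $v(t)$ is nonincreasing by \eqref{eq:drift} and tends to $0$ along the subsequence, so $v(t)\to0$. Thus $(y(t),\lambda(t))\to(\bar y,\bar\lambda)$. By \eqref{eq:res} also $p(t)\to\bar y$, and $\bar y$ is optimal by \eqref{eq:opt}.

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
\section{Proof of Corollary \ref{cor1}}
Let $y=y(t)$, and let $\lambda^0=\lambda(t),\lambda^1,\dots,\lambda^J=\lambda(t+1)$ be the dual vectors of iteration $t$. Let $p^j$ maximize $L(\cdot,\lambda^j,y)$, so that $z(t)=p^J$. Put $\Delta_j=L(p^j,\lambda^j,y)-f(y^*)$.

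For $0\le j<J$, Appendix~B applies with $(\lambda,\mu,p,z)=(\lambda^j,\lambda^{j+1},p^j,p^{j+1})$. For $j\ge1$ we have $\lambda^j\ge0$, and adding \eqref{eq:b1} to \eqref{eq:b2} with $\nu=\lambda^j$ gives $\Delta_{j+1}\le\Delta_j$. Hence $J\Delta_J\le\Delta_1+\dots+\Delta_J$. Summing \eqref{eq:upper} over $j$ and keeping only the first residual yields
\begin{equation*}
J\Delta_J\le\dn{\lambda^0-\lambda^*}-\dn{\lambda^J-\lambda^*}-r(t),
\end{equation*}
where now $r(t)=\pn{p^0-y}+(1-\rho)\dn{\lambda^1-\lambda^0}$. The lower bound \eqref{eq:lower} holds for $\Delta_J$. So \eqref{eq:drift} holds once the weight $\beta^{-1}$ in $v$ is replaced by $J/\beta$. The rest of Appendix~C applies with $(p^0,\lambda^1)$ in place of $(p(t),\lambda(t+1))$.

\begin{thebibliography}{10}

\bibitem{Bertsekas1989}
D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Englewood Cliffs, NJ: Prentice-Hall, 1989.

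\bibitem{Lin2006}
X. Lin and N. B. Shroff, ``Utility maximization for communication networks with multipath routing,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 5, pp. 766--781, 2006.

\bibitem{Zhang2013}
X. Zhang, Y. Sun, X. Chen, S. Zhou, J. Wang, and N. B. Shroff, ``Distributed power allocation for coordinated multipoint transmissions in distributed antenna systems,'' \emph{IEEE Trans. Wireless Commun.}, 2013, arXiv:1303.0415.

\bibitem{Chen2016}
P. Chen, J. Huang, and X. Zhang, ``A primal-dual fixed-point algorithm for minimization of the sum of three convex separable functions,'' \emph{Fixed Point Theory Appl.}, 2016, arXiv:1512.09235.

\bibitem{Loris2019}
J. Chen and I. Loris, ``On starting and stopping criteria for nested primal-dual iterations,'' \emph{Numer. Algorithms}, 2019, arXiv:1806.07677.

\bibitem{Teboulle1994}
G. Chen and M. Teboulle, ``A proximal-based decomposition method for convex minimization problems,'' \emph{Math. Program.}, vol. 64, pp. 81--101, 1994.

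\bibitem{Teboulle1993}
G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol. 3, no. 3, pp. 538--543, 1993.

\bibitem{Beck2009}
A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, no. 1, pp. 183--202, 2009.

\bibitem{Bauschke2011}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. New York: Springer, 2011.

\bibitem{Rockafellar1970}
R. T. Rockafellar, \emph{Convex Analysis}. Princeton, NJ: Princeton University Press, 1970.

\end{thebibliography}
\end{document}
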